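\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Sb}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ind}{\underline{N}}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Exact limits of transversality conditions for the Lie-algebraic
feedback stabilisation of switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the hypotheses of a stabilisation theorem of
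Haimovich and Braslavsky can be weakened. We consider discrete-time switching
linear systems with $n$ states and $N\ge2$ controllable subsystems, each having
fewer than $n$ inputs. The theorem provides feedback that makes the subsystem
matrices stable and simultaneously triangularisable if certain subspaces
$\Sb_1,\dots,\Sb_N$ are transverse and an integer $q_1$, computed from their
dimensions, is nonnegative. We characterise the controllability indices for
which transversality is sufficient. For all other indices we construct a
transverse system that no causal controller stabilises. In particular,
$q_1\ge0$ can be relaxed to $q_1>-N$, whereas at $q_1=-N$ the existence of the
required feedback is NP-hard to decide when $N$ is part of the input. For
controllability indices at most 2, we also find the exact dimensions in which
some hypothesis on the $\Sb_i$ alone can guarantee stabilisability.
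\end{abstract}

\section{INTRODUCTION}

This paper concerns the stabilisation under arbitrary switching of
discrete-time switching linear systems (DTSSs) with control inputs. Stable
matrices that generate a solvable Lie algebra share a quadratic Lyapunov
function \cite{liberzon,hb11}. One way to stabilise a DTSS is therefore to
choose the feedback so that the closed-loop matrices are stable and are
triangular in a common basis. Haimovich and Braslavsky \cite{hb10,hb11} build
such a basis one vector at a time. The $\ell$-th vector is obtained by solving
linear equations, provided that an integer $p_\ell$ is positive.

The main theorem of \cite{hb11} (see also the journal article \cite{hb13})
guarantees that this construction never stalls. Its hypotheses involve only one
subspace $\Sb_i$ per subsystem, formed by the assignable eigenvectors that lie
in the range of the input matrix. The $\Sb_i$ must be transverse, and their
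dimensions must satisfy an inequality $q_1\ge0$. The conclusion then holds for
\emph{every} system having those subspaces, whatever its other parameters.

Subsequent work has gone in other directions. Haimovich \cite{h16} gives less
demanding conditions under which triangularisation with arbitrary eigenvalues
is possible for \emph{almost every} system. For a system whose matrices are
fully specified, Honecker et al.\ \cite{honecker} characterise simultaneous
diagonalisability by feedback of two subsystems, and Picchiotti, Alves Lima and
Girard \cite{picchiotti} characterise fixed-time stabilisability. We know of no
converse to the transversality theorem, nor of any result delimiting what the
$\Sb_i$ can guarantee. Guarantees of this type, valid for all values of the
unspecified parameters, are in the spirit of strong structural controllability
\cite{mayeda}.

We obtain four results for $N\ge2$ controllable subsystems with $n$ states and
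fewer than $n$ inputs each.
\begin{enumerate}[(i)]
\item Once the controllability indices and the $\Sb_i$ are fixed, either the
construction succeeds on every compatible system, or some compatible system
cannot be stabilised by any causal controller. A condition on subspaces tells
which case occurs (Theorem~\ref{thm:subspace}).
\item Explicit inequalities on the controllability indices are necessary and
sufficient for transversality to force the first case
(Theorem~\ref{thm:transverse}). They show that $q_1\ge0$ can be replaced by
$q_1>-N$, and by no weaker condition on the dimensions of the $\Sb_i$.
\item For indices at most 2, which is the generic situation when each subsystem
has at least $n/2$ inputs, the first case occurs either for almost every choice
of the $\Sb_i$ or for none. Three inequalities decide which
(Theorem~\ref{thm:any}).
\item Deciding whether the required feedback exists is NP-hard if transversality
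is kept and $q_1=-N$. It is also NP-hard if $q_1\ge0$ is kept and transversality
is dropped (Theorem~\ref{thm:hard}). Here $n$ and $N$ are part of the input.
\end{enumerate}

Suppose, for instance, that every subsystem has $n-c$ inputs and indices at most
2. The following table gives the least admissible $n$. Its two middle rows are
exact thresholds proved below.
\begin{center}
\begin{tabular}{l|cccc}
 & $N=2$ & $N=3$ & $N\ge4$ even & $N\ge5$ odd\\ \hline
$q_1\ge0$, as required in \cite{hb11} & $4c$ & $6c$ & $2Nc$ & $2Nc$\\
transversality suffices & $4c-1$ & $4c$ & $(N+2)c-1$ & $(N+1)c$\\
some hypothesis on the $\Sb_i$ suffices & $4c-1$ & $4c$ & $Nc+1$ & $Nc+1$\\
$p_1>0$, so the construction can start & $2c+1$ & $3c+1$ & $Nc+1$ & $Nc+1$
\end{tabular}
\end{center}

\textbf{Notation}. We write $\Ind=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. For
numbers $a_i$ and $J\subset\Ind$, we put $a(J)=\sum_{i\in J}a_i$ and
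$J^c=\Ind\setminus J$. A prime denotes transposition, $\|\cdot\|$ is the
Euclidean norm or the matrix norm it induces, and $e_1,\dots,e_n$ is the
standard basis. For subspaces, ``almost every'' refers to the
rotation-invariant measure.

\section{PROBLEM FORMULATION}

We study the DTSS
\begin{equation}\label{eq:sys}
x_{k+1}=A_{i(k)}x_k+B_{i(k)}u_k,\qquad i(k)\in\Ind,
\end{equation}
with $A_i\in\R^{n\times n}$ and $B_i\in\R^{n\times m_i}$. Throughout, $N\ge2$,
each pair $(A_i,B_i)$ is controllable, and $\rank B_i=m_i<n$. A subsystem with
$n$ independent inputs can be given any closed-loop matrix, so nothing is lost
by leaving such subsystems out.

\begin{Definition}[SLASF \cite{hb11}]
The system has the property \emph{SLASF} (Solvable Lie Algebra with Stability by
Feedback) if, for some real $K_i$, the matrices $A_i+B_iK_i$ have spectral radii
below 1 and generate a solvable Lie algebra.
\end{Definition}

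By Lie's theorem, solvability means that the matrices are upper triangular in a
common complex basis. The feedback $u_k=K_{i(k)}x_k$ then makes \eqref{eq:sys}
exponentially stable under arbitrary switching \cite[Lemma~1]{hb11}. Our
counterexamples fail to be SLASF in the following strong sense.

\begin{Definition}[Explosive]
The system is \emph{explosive} if there is a matrix $P\ne0$ with this property:
for each $x\in\R^n$, some $i\in\Ind$ satisfies
$\|P(A_ix+B_iu)\|\ge2\|Px\|$ for all $u$.
\end{Definition}

Call a controller causal if $u_k$ is a function of the states and modes up to
and including time $k$. It may be nonlinear, time-varying and dynamic. For an
explosive system, any causal controller and any $x_0$, choosing the modes
recursively gives a switching sequence with $\|Px_k\|\ge2^k\|Px_0\|$. Thus no
causal controller stabilises the system.

The subspaces used in \cite{hb11} are
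\[
\Sb_i=\{v\in\img B_i : A_iv\in\img B_i\},\qquad \rho_i=\dim\Sb_i .
\]
We work mostly with the orthogonal complements
\[
\Cs_i=(\img B_i)^\perp,\qquad \D_i=\Sb_i^\perp=\Cs_i+A_i'\Cs_i ,
\]
of dimensions $c_i=n-m_i$ and $s_i=n-\rho_i$. In this notation,
\[
p_1=n-c(\Ind),\qquad q_1=n-s(\Ind).
\]
Our problem is to determine when the $\Sb_i$, or merely their transversality,
force the system to be SLASF.

\section{PREVIOUS RESULTS}

\subsection{The Algorithm}

We describe Algorithm~1 of \cite{hb11} in the original coordinates. Suppose that
orthonormal vectors $v_1,\dots,v_{\ell-1}$ have been found, and put
\[
\Y_\ell=\{v_1,\dots,v_{\ell-1}\}^\perp,\qquad
p_\ell=\dim\Y_\ell-\sum_{i\in\Ind}\dim(\Cs_i\cap\Y_\ell).
\]
Iteration $\ell$ selects real numbers $\lambda_i^\ell\in(-1,1)$ and a unit vector
$v_\ell\in\Y_\ell$ such that
\begin{equation}\label{eq:step}
y'(A_i-\lambda_i^\ell I)v_\ell=0\qquad
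\text{for all } y\in\Cs_i\cap\Y_\ell,\ i\in\Ind .
\end{equation}
If $p_\ell>0$, such a vector exists for any $\lambda_i^\ell$. Equation
\eqref{eq:step} says that
$(A_i-\lambda_i^\ell I)v_\ell\in\img B_i+\spn\{v_1,\dots,v_{\ell-1}\}$. Hence,
after $n$ iterations, the values $K_iv_\ell$ can be chosen so that $A_i+B_iK_i$
is upper triangular in the basis $v_1,\dots,v_n$, with diagonal entries
$\lambda_i^\ell$.

The internal matrices of \cite{hb11} are $U'A_iU$ and $U'B_i$, where the columns
of $U$ form an orthonormal basis of $\Y_\ell$. Since
$\rank U'B_i=\dim\Y_\ell-\dim(\Cs_i\cap\Y_\ell)$, our $p_\ell$ is the integer
defined there.

\begin{Definition}[Regular]
The system is \emph{regular} if $p_\ell>0$ for $\ell=1,\dots,n$, whichever
eigenvalues and solutions of \eqref{eq:step} are selected along the way.
\end{Definition}

A regular system is SLASF, and a SLASF system is not explosive.

\subsection{The Transversality Theorem}

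Subspaces $\E_1,\dots,\E_N$ of a $w$-dimensional space, with dimensions $a_i$,
are \emph{transverse} if every nonempty $J\subset\Ind$ satisfies
\[
\dim\sum_{i\in J}\E_i=\min\{w,a(J)\},\qquad
\dim\bigcap_{i\in J}\E_i=\bigl(a(J)-(|J|-1)w\bigr)_+ .
\]
Almost every family with the given dimensions is transverse \cite{wonham}. We
call the system transverse when its $\Sb_i$ are. On taking orthogonal
complements, this becomes
\begin{equation}\label{eq:trans}
\dim\sum_{i\in J}\D_i=\min\{n,s(J)\},\qquad
\dim\sum_{i\in J}\Sb_i=\min\{n,\rho(J)\}\qquad\text{for all }J\subset\Ind.
\end{equation}

\begin{Theorem}[{\cite[Theorem~2]{hb11}}]\label{thm:hb}
A transverse system with $q_1\ge0$ is regular.
\end{Theorem}

\subsection{Two Classical Tools}

Let $\kappa_{i1}\ge\dots\ge\kappa_{ir_i}\ge2$ be the controllability indices of
$(A_i,B_i)$ that exceed 1. The Brunovsk\'y form \cite{brunovsky} provides a basis
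$\{y^i_{j,k}: 1\le j\le r_i,\ 1\le k\le\kappa_{ij}\}$ of $\D_i$ such that
\begin{equation}\label{eq:chains}
\Cs_i=\spn\{y^i_{j,k}:k<\kappa_{ij}\},\qquad
A_i'y^i_{j,k}=y^i_{j,k+1}\quad\text{for }k<\kappa_{ij}.
\end{equation}
In particular, $s_i=\sum_j\kappa_{ij}\ge2$ and $c_i=s_i-r_i$. Conversely, start
from any linearly independent vectors $y^i_{j,k}$, and choose $A_i$ and $B_i$
satisfying \eqref{eq:chains}. In coordinates that include the $(y^i_{j,k})'x$,
this pair is in Brunovsk\'y form up to feedback and a change of input basis. It
is therefore controllable with the stated indices, and $\D_i$ is the span of the
given vectors.

The second tool is Rado's theorem on independent transversals, in its defect
form \cite{rado,oxley}.

\begin{Lemma}[Rado]\label{lem:rado}
Let $\E_i$, $i\in J$, be finitely many subspaces of $\R^n$ and let $d_i\ge0$ be
integers. The largest dimension spanned by a family consisting of $d_i$ vectors
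from each $\E_i$ is
\[
\min_{K\subset J}\Bigl\{\dim\sum_{i\in K}\E_i+d(J\setminus K)\Bigr\}.
\]
\end{Lemma}

Almost every such family attains the maximum, because a drop in rank requires
the vanishing of a nonzero polynomial.

\section{MAIN RESULTS}

Section~\ref{sec:subspace} treats a fixed family of subspaces $\Sb_i$. We apply
the result to transverse families in Section~\ref{sec:transverse} and to generic
families in Section~\ref{sec:any}. Section~\ref{sec:hard} gives the complexity
bound.

\subsection{What the Subspaces Guarantee}\label{sec:subspace}

Fix $n$ and the controllability indices of all subsystems. For integers
$0\le d\le c_i$, define
\[
g_i(d)=\min\Bigl\{g\ge0:\sum_{j=1}^{g}(\kappa_{ij}-1)\ge d\Bigr\},\qquad
h_i(d)=d+g_i(d).
\]
Then $h_i(0)=0$ and
\begin{equation}\label{eq:hbounds}
d+1\le h_i(d)\le\min\{2d,s_i\}\qquad\text{for }1\le d\le c_i .
\end{equation}
If the indices are at most 2, then $h_i(d)=2d$ and $s_i=2c_i$.

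A \emph{critical pair} $(\W,d)$ consists of a subspace $\W\ne0$ and integers
$0\le d_i\le c_i$ such that
\begin{equation}\label{eq:critical}
d(\Ind)\ge\dim\W,\qquad \dim(\W\cap\D_i)\ge h_i(d_i)\quad\text{for all }i\in\Ind.
\end{equation}
This notion depends only on the indices and on the $\Sb_i$.

\begin{Theorem}\label{thm:subspace}
Fix the controllability indices and subspaces $\Sb_i\subset\R^n$ of the
corresponding dimensions $\rho_i$. The following are equivalent.
\begin{enumerate}[(a)]
\item Every system with these indices and subspaces is regular.
\item Every such system is SLASF.
\item No such system is explosive.
\item There is no critical pair.
\end{enumerate}
\end{Theorem}

The proof uses two lemmas. The first characterises regularity of an individual
system. For a subspace $\W$, put
$\W_i=\{y\in\Cs_i\cap\W:A_i'y\in\W\}$, and call $\W$ a \emph{trap} if
\[
\W\ne0\qquad\text{and}\qquad\sum_{i\in\Ind}\dim\W_i\ge\dim\W .
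\]

\begin{Lemma}\label{lem:trap}
If $\ell\le n$ and $v_1,\dots,v_{\ell-1}$ satisfy \eqref{eq:step}, then
$p_\ell\le0$ if and only if $\Y_\ell$ is a trap. A system is regular if and only
if it has no trap.
\end{Lemma}

\begin{proof}
Let $y\in\Cs_i\cap\Y_\ell$ and $k<\ell$. Then $y\in\Cs_i\cap\Y_k$, so
\eqref{eq:step} gives $y'A_iv_k=\lambda_i^ky'v_k=0$. Hence $A_i'y\in\Y_\ell$. For
$\W=\Y_\ell$ we thus have $\W_i=\Cs_i\cap\Y_\ell$. This proves the first
assertion and shows that a system without traps is regular.

Now let $\W$ be a trap, and suppose that $\W\subset\Y_\ell$ and $p_\ell>0$. Add
to \eqref{eq:step} the $\dim\W$ equations $v_\ell\perp\W$. They make the
equations with $y\in\W_i$ redundant, and there are at least $\dim\W$ of those.
So at most $\dim\Y_\ell-p_\ell$ equations remain, and $v_\ell$ can be chosen with
$\W\subset\Y_{\ell+1}$. If the system were regular, repeating this step would
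give a basis of $\R^n$ orthogonal to $\W$, which is impossible.
\end{proof}

\begin{Lemma}\label{lem:expand}
If $\U\subset\Cs_i$ has dimension $d$, then $\dim(\U+A_i'\U)\ge h_i(d)$.
\end{Lemma}

\begin{proof}
Write $\dim(\U+A_i'\U)=d+g$. We must show that $g\ge g_i(d)$, which is clear if
$g\ge r_i$. Otherwise let $k=\kappa_{i,g+1}$, and define
\[
\U^t=\{y: y,A_i'y,\dots,(A_i')^{t-1}y\in\U\},\qquad t\ge1 .
\]
The space $\U^{t+1}$ is the kernel of the map from $\U^t$ to $(\U+A_i'\U)/\U$
induced by $(A_i')^t$. Hence $\dim\U^k\ge d-(k-1)g$. On the other hand, $\U^k$ is
orthogonal to $\img[B_i,A_iB_i,\dots,A_i^{k-1}B_i]$, whose codimension is
$\sum_j(\kappa_{ij}-k)_+=\sum_{j\le g}(\kappa_{ij}-k)$. Combining the two bounds
gives $d\le\sum_{j\le g}(\kappa_{ij}-1)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
We have already seen that (a)$\Rightarrow$(b)$\Rightarrow$(c).

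(d)$\Rightarrow$(a). If $\W$ is a trap, then
$\W_i+A_i'\W_i\subset\W\cap\D_i$. By Lemma~\ref{lem:expand}, $(\W,d)$ is a
critical pair for $d_i=\dim\W_i$. So under (d) there is no trap, and
Lemma~\ref{lem:trap} applies.

(c)$\Rightarrow$(d). Suppose that critical pairs exist, and take one for which
$w=\dim\W$ is least. We construct an explosive system. Let $\E_i=\W\cap\D_i$. We
first claim that
\begin{equation}\label{eq:minimal}
\dim\sum_{i\in K}\E_i+d(K^c)\ge w\qquad\text{for all }K\subset\Ind .
\end{equation}
If this fails for $K$, then $\widetilde\W=\sum_{i\in K}\E_i$ satisfies
$\dim\widetilde\W<w-d(K^c)\le d(K)$. In particular $d(K)>0$, so
$\widetilde\W\ne0$. Setting $d_i=0$ outside $K$ now gives a critical pair on the
smaller space $\widetilde\W$, a contradiction. By \eqref{eq:minimal} and
Lemma~\ref{lem:rado}, almost every family consisting of $d_i$ vectors from each
$\E_i$ spans $\W$.

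For each $i$, write $d_i=\sum_{j\le g_i(d_i)}a_{ij}$ with integers
$1\le a_{ij}\le\kappa_{ij}-1$. Choose vectors
\[
y^i_{j,k}\in\E_i,\qquad 1\le j\le g_i(d_i),\quad 1\le k\le a_{ij}+1 .
\]
For each $i$ there are $h_i(d_i)\le\dim\E_i$ of them, and exactly $d_i$ have
$k\ge2$. Almost every choice therefore has two properties: the vectors with a
given $i$ are linearly independent, and the vectors with $k\ge2$, taken over all
$i$, span $\W$. Fix such a choice, complete it to a basis $\{y^i_{j,k}\}$ of each
$\D_i$, and define $(A_i,B_i)$ by \eqref{eq:chains}.

For $t>0$, the pairs $(tA_i,B_i)$ have the prescribed indices and subspaces, and
\begin{equation}\label{eq:shift}
(y^i_{j,k})'(tA_ix+B_iu)=t\,(y^i_{j,k+1})'x
\qquad\text{for } j\le g_i(d_i),\ k\le a_{ij}.
\end{equation}
Let $P$ be the orthogonal projection onto $\W$. The vectors on the right of
\eqref{eq:shift} span $\W$, so there is $\alpha>0$ with
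$\max_{i,j,k}|(y^i_{j,k+1})'x|\ge\alpha\|Px\|$ for all $x$. The vectors on the
left lie in $\W$; let $\beta$ bound their norms. The mode $i$ that attains the
maximum satisfies $\beta\|P(tA_ix+B_iu)\|\ge t\alpha\|Px\|$ for all $u$. Taking
$t=2\beta/\alpha$ gives an explosive system.
\end{proof}

The growth estimate at the end of this proof is of the kind used in
\cite[Lemma~4]{picchiotti}. The work here lies in producing it with the indices
and all the $\Sb_i$ prescribed.

\subsection{The Exact Range of Transversality}\label{sec:transverse}

We can now replace $q_1\ge0$ by a necessary and sufficient condition.

\begin{Theorem}\label{thm:transverse}
Fix $n$ and the controllability indices. Suppose that for every nonzero integer
vector $d$ with $0\le d_i\le c_i$ there is $J\subset\Ind$ such that
\begin{equation}\label{eq:T}
\sum_{i\in J}h_i(d_i)-d(\Ind)>\bigl(s(J)-n\bigr)_+ .
\end{equation}
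Then every transverse system with these indices is regular. If this condition
fails, then some transverse system with these indices is explosive.
\end{Theorem}

\begin{proof}
Once $d$ is fixed, we abbreviate $h_i=h_i(d_i)$.

Suppose that a transverse family has a critical pair $(\W,d)$. Then $d\ne0$. By
\eqref{eq:trans}, the addition map $\bigoplus_{i\in J}\D_i\to\R^n$ has a kernel
of dimension $(s(J)-n)_+$. Its restriction to $\bigoplus_{i\in J}(\W\cap\D_i)$
takes values in $\W$, so it has a kernel of dimension at least
$h(J)-\dim\W\ge h(J)-d(\Ind)$. Thus \eqref{eq:T} fails for every $J$. Together
with Theorem~\ref{thm:subspace}, this proves the first assertion.

For the second, let $d\ne0$ violate \eqref{eq:T} for every $J$. With
$w=d(\Ind)$, this means that
\begin{equation}\label{eq:notT}
h(J)-w\le\bigl(s(J)-n\bigr)_+\qquad\text{for all }J\subset\Ind .
\end{equation}
Since $h_i\le s_i$, every admissible $d$ with $d(\Ind)=n$ satisfies
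\eqref{eq:notT}. Reducing $d$ if necessary, we may therefore assume that
$w\le n$. Taking $|J|=1$ in \eqref{eq:notT} gives $h_i\le w$. Fix a subspace $\W$
of dimension $w$, and subspaces $\E_i\subset\W$ of dimensions $h_i$ that are
transverse in $\W$.

Choose the $\Sb_i$ independently and uniformly among the $\rho_i$-dimensional
subspaces of $\E_i^\perp$. This is possible because $\rho_i=n-s_i\le n-h_i$.
Then $\D_i\supset\E_i$, so $(\W,d)$ is a critical pair. By
Theorem~\ref{thm:subspace}, it remains to show that \eqref{eq:trans} holds with
probability one.

The space $\D_i$ is distributed as the span of $\E_i$ and $s_i-h_i$ independent
standard Gaussian vectors of $\R^n$. Almost surely, then,
\[
\dim\sum_{i\in J}\D_i=\min\bigl\{n,\ \min\{w,h(J)\}+s(J)-h(J)\bigr\}.
\]
This equals $\min\{n,s(J)\}$ by \eqref{eq:notT}, which is the first half of
\eqref{eq:trans}.

The space $\Sb_i$ is distributed as the span of $\rho_i$ independent standard
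Gaussian vectors of $\E_i^\perp$. By Lemma~\ref{lem:rado}, the second half of
\eqref{eq:trans} follows if $\dim\sum_{i\in K}\E_i^\perp\ge\min\{n,\rho(K)\}$ for
every nonempty $K$. Transversality of the $\E_i$ in $\W$ gives
\[
\dim\sum_{i\in K}\E_i^\perp=n-\dim\bigcap_{i\in K}\E_i
=n-\bigl(h(K)-(|K|-1)w\bigr)_+ .
\]
For $K=\{i\}$ this is $n-h_i\ge\rho_i$. For $|K|=2$, \eqref{eq:notT} shows that
it is at least $n-(s(K)-n)_+=\min\{n,\rho(K)\}$. For $|K|\ge3$ it equals $n$,
since $h(K)\le2w$ by \eqref{eq:hbounds}.
\end{proof}

Our first corollary is the best version of Theorem~\ref{thm:hb} that can be
stated in terms of $n$ and the $\rho_i$.

\begin{Corollary}\label{cor:q}
\begin{enumerate}[(a)]
\item A transverse system with $q_1>-N$ is regular.
\item For any $n$ and any $\rho_i\in\{0,\dots,n-2\}$ with $q_1\le-N$, some
transverse system with $\dim\Sb_i=\rho_i$ is explosive.
\item For any controllability indices with $q_1\le-N$ and $\kappa_{i1}\ge N$ for
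all $i$, some transverse system with these indices is explosive.
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) Given $d\ne0$, take $J=\{i:d_i>0\}$. The left side of \eqref{eq:T} is
$\sum_{i\in J}g_i(d_i)\ge|J|>0$. Moreover
$s(J)-|J|\le s(\Ind)-N=n-q_1-N<n$, so $|J|>s(J)-n$.

(b) Take $r_i=1$ and $\kappa_{i1}=s_i$. Then $c(\Ind)=s(\Ind)-N\ge n$, so there
is an admissible $d$ with $d(\Ind)=n$. It satisfies \eqref{eq:notT}.

(c) Take $d_i=N-1$, so that $h_i(d_i)=N$. The left side of \eqref{eq:T} is
$N(|J|-N+1)$. It is nonpositive unless $J=\Ind$, in which case it equals
$N\le-q_1=s(\Ind)-n$.
\end{proof}

For $N=2$, parts (a) and (c) together cover all indices. For larger $N$ and
generic indices, transversality reaches much further than $q_1>-N$.

\begin{Corollary}\label{cor:equal}
Let all subsystems have $n-c$ inputs and controllability indices at most 2. Every
transverse system of this kind is regular if
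\[
n\ge(N+1)c\quad(N\text{ odd}),\qquad n\ge(N+2)c-1\quad(N\text{ even}).
\]
For every smaller $n\ge2c$, some transverse system of this kind is explosive.
\end{Corollary}

\begin{proof}
Here \eqref{eq:T} reads $d(J)-d(J^c)>(2c|J|-n)_+$. Put $k=\lfloor N/2\rfloor+1$.
The stated bound on $n$ is equivalent to $2ck-n<2k-N$, and $2k-N$ equals 1 for
odd $N$ and 2 for even $N$.

Assume the bound, and order $d\ne0$ decreasingly. If $d_2=0$, take $J=\{1\}$.
Otherwise take $J=\{1,\dots,k\}$. The last $N-k$ entries indexed by $J$ sum to at
least $d(J^c)$, and the first $2k-N$ entries are positive. Hence
$d(J)-d(J^c)\ge2k-N>(2ck-n)_+$.

If the bound fails, take $d=(1,\dots,1)$. Then $d(J)-d(J^c)=2|J|-N$, which is
nonpositive for $|J|<k$. It is at most $2c|J|-n$ for $|J|=k$, and hence also for
all larger $|J|$.
\end{proof}

The gain of almost a factor of two over $n\ge2Nc$ for large $N$ depends on the
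indices. Suppose instead that the indices exceeding 1 are $(N,2,\dots,2)$ in every
subsystem, with $c\ge N-1$. Then $s_i=2c-N+2$, and Corollary~\ref{cor:q}(c) gives
a transverse explosive system with $n=2Nc-N(N-1)$. Without information on the
indices, the requirement $n\ge2Nc$ is thus asymptotically sharp for fixed $N$ as
$c\to\infty$.

As an illustration, the example in \cite{hb11} has $N=2$, $n=6$ and
$(m_1,m_2)=(4,5)$. With one input fewer, consider
\[
\text{mode 1:}\quad x_1^+=3x_2,\ \ x_3^+=x_4;\qquad\quad
\text{mode 2:}\quad x_2^+=3x_1,\ \ x_5^+=x_6 .
\]
Here subscripts denote coordinates, $x^+$ is the next state, and in each mode the
other four coordinates of $x^+$ are the inputs. Both subsystems are controllable,
$p_1=2$, and $\Sb_1=\spn\{e_5,e_6\}$ and $\Sb_2=\spn\{e_3,e_4\}$ are transverse.
Nevertheless, switching can multiply $\max\{|x_1|,|x_2|\}$ by at least 3 at every
step.

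\subsection{Arbitrary Hypotheses on the Subspaces}\label{sec:any}

Transversality is only one notion of general position. We next ask how much any
stronger hypothesis on the $\Sb_i$ could achieve.

\begin{Theorem}\label{thm:any}
Let all controllability indices be at most 2. Order the subsystems so that
$c_1\ge\dots\ge c_N$, and put $c_3=0$ if $N=2$. If
\begin{equation}\label{eq:G}
c(\Ind)<n,\qquad 2(c_1+c_2)\le n+1,\qquad 2(c_2+c_3)\le n,
\end{equation}
then, for almost every family $(\Sb_i)$ with $\dim\Sb_i=n-2c_i$, all systems
with these indices and subspaces are regular. If \eqref{eq:G} fails, then every
such family belongs to an explosive system with these indices.
\end{Theorem}

The proof requires the following lemma. Inequalities of this type, and the
dimension count used to obtain them, are familiar from the theory of stable and
general quiver representations \cite{king,schofield}. We give a direct argument.

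\begin{Lemma}\label{lem:generic}
Let $s_1,\dots,s_N$ be any nonnegative integers with $s(\Ind)<2n$ and
$s_i+s_j\le n$ for $i\ne j$. There are subspaces $\D_i\subset\C^n$ of dimensions
$s_i$ such that
\begin{equation}\label{eq:stable}
\sum_{i\in\Ind}\dim(\W\cap\D_i)<2\dim\W
\qquad\text{for every subspace }0\ne\W\subset\C^n .
\end{equation}
\end{Lemma}

\begin{proof}
For $\W=\C^n$ the inequality is a hypothesis. Fix $0<w<n$ and put $k=n-w$. Fix
possible values $a_i$ of $\dim(\W\cap\D_i)$ with $a(\Ind)\ge2w$, and put
$b_i=s_i-a_i$, so that $0\le a_i\le w$ and $0\le b_i\le k$. For a given $\W$ of
dimension $w$, the $\D_i$ with $\dim(\W\cap\D_i)=a_i$ form a variety of dimension
$a_i(w-a_i)+b_i(n-s_i)$. Its codimension in the Grassmannian is $a_i(k-b_i)$.
Since $\W$ depends on $wk$ parameters, the families admitting such a $\W$ have
codimension at least
\[
\sum_i a_i(k-b_i)-wk=wk\Bigl(X-1-\sum_i\alpha_i\beta_i\Bigr),
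\]
where $\alpha_i=a_i/w$, $\beta_i=b_i/k$ and $X=\sum_i\alpha_i\ge2$. There are
finitely many choices of $w$ and the $a_i$, so it suffices to show that this
number is positive.

Let $\theta=w/n$, and define numbers in $[0,1]$ by
\[
z_i=\theta\alpha_i+(1-\theta)\beta_i=s_i/n,\qquad
\zeta_i=(1-\theta)\alpha_i+\theta\beta_i .
\]
Then $z_i\zeta_i-\alpha_i\beta_i=\theta(1-\theta)(\alpha_i-\beta_i)^2\ge0$. From
$\sum_iz_i<2\le X$ we get $\sum_i\beta_i<X$, and hence $\sum_i\zeta_i<X$. Order
the $z_i$ decreasingly. At least two $\alpha_i$ are nonzero, so $z_2>0$. Since
$z_1+z_2\le1$, we conclude that
\[
\sum_i\alpha_i\beta_i\le\sum_iz_i\zeta_i\le z_1-z_2+z_2\sum_i\zeta_i
<z_1+z_2+z_2(X-2)\le X-1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
We apply Theorem~\ref{thm:subspace}, with $s_i=2c_i$ and $h_i(d)=2d$.

First suppose that \eqref{eq:G} fails. If $c(\Ind)\ge n$, then $\W=\R^n$ and
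$d_i=c_i$ form a critical pair. If $s_1+s_2\ge n+2$, take a plane
$\W\subset\D_1\cap\D_2$ and $d=(1,1,0,\dots,0)$. If only the third inequality
fails, then $N\ge3$, $n\ge4$ and $s_1=s_2=s_3=(n+1)/2$. For a transverse family,
$\D_1,\D_2,\D_3$ meet pairwise in lines, and these lines are distinct because
$\D_1\cap\D_2\cap\D_3=0$. A three-dimensional $\W$ containing the three lines
satisfies $\dim(\W\cap\D_i)\ge2$ for $i=1,2,3$. These inequalities persist under
limits, transverse families are dense, and the Grassmannian is compact. So such a
$\W$ exists for every family, and we take $d=(1,1,1,0,\dots,0)$.

Now assume \eqref{eq:G}. The families of complex subspaces that admit a complex
critical pair form a Zariski-closed set. Indeed, for fixed $d$ and $\dim\W$,
conditions \eqref{eq:critical} are closed and $\W$ ranges over a projective
variety. If this set is proper, its real points have measure zero. A real
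critical pair complexifies to a complex one, so it suffices to find a single
complex family with no critical pair.

A critical pair violates \eqref{eq:stable}. Hence Lemma~\ref{lem:generic}
settles the case $s_1+s_2\le n$. It remains to treat $s_1+s_2=n+1$, where the
third inequality in \eqref{eq:G} gives $c_3<c_1$. Let
$T=\{j\ge2:c_j=c_2\}$, $t=|T|$ and $u=c_1-c_2$. We claim that $t\le u+1$. This is
trivial for $t=1$. For $t=2$ it follows from $c_2=c_3<c_1$. For $t\ge3$, the
inequality $c_1+tc_2\le n-1=2c_1+2c_2-2$ gives $t-3\le(t-3)c_2\le u-2$.

Define
\[
\bar n=n-t,\qquad \bar s_1=s_1-t,\qquad \bar s_j=s_j-1\ \ (j\in T),\qquad
\bar s_j=s_j\ \ \text{otherwise}.
\]
The $s_j$ are even and $t\le u+1$, so $\bar s_1\ge\bar s_2\ge\bar s_j\ge0$ for
all $j\ge2$. Also $\bar s_1+\bar s_2=\bar n$ and
$\bar s(\Ind)=s(\Ind)-2t<2\bar n$. Take subspaces
$\bar\D_i\subset\C^{\bar n}$ of dimensions $\bar s_i$ from
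Lemma~\ref{lem:generic}. In $\Ls=\C^t$, let $\Ls_1=\Ls$, let the $\Ls_j$ with
$j\in T$ be the $t$ coordinate axes, and let the other $\Ls_j$ be zero. Put
$\D_i=\Ls_i\oplus\bar\D_i\subset\Ls\oplus\C^{\bar n}$, which has dimension $s_i$.

Suppose that $(\W,d)$ is a critical pair. Let $\W_0=\W\cap\Ls$, and let $\bar\W$
be the projection of $\W$ to $\C^{\bar n}$. Then
\[
2\dim\W_0+2\dim\bar\W\le\sum_i\dim(\W\cap\D_i)
\le\sum_i\dim(\W_0\cap\Ls_i)+\sum_i\dim(\bar\W\cap\bar\D_i).
\]
The first sum on the right is at most $2\dim\W_0$, because the axes are
independent. So \eqref{eq:stable} forces $\bar\W=0$, that is, $\W\subset\Ls$. For
$j\ge2$ we now have $\dim(\W\cap\D_j)\le1$ and hence $d_j=0$. Therefore
$d(\Ind)=d_1\le\frac12\dim\W$, contradicting \eqref{eq:critical}.
\end{proof}

For equal $c_i$, condition \eqref{eq:G} gives the third row of the table in the
Introduction. With four or more such subsystems it reduces to $p_1>0$, without
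which no system is regular. With two or three, it coincides with the bound in
Corollary~\ref{cor:equal}, so transversality already reaches as far as any
hypothesis on the $\Sb_i$.

When $p_1>0$, a failure of \eqref{eq:G} reflects only the limited information in
the $\Sb_i$, since almost every system is still regular. To see this, let the
$\Cs_i$ be spanned by disjoint subsets of $\{e_1,\dots,e_{n-1}\}$, and let every
$A_i'$ be the shift $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto0$. A complex
trap would equal $\bigoplus_i\W_i$. It would thus be a nonzero shift-invariant
subspace not containing $e_n$, which is impossible. The parameters $(A_i,\Cs_i)$
admitting a complex trap form a Zariski-closed set, as above, and this set is
proper. Genericity statements of this kind are the subject of \cite{h16}, and we
claim no novelty for this remark.

\subsection{Complexity Outside the Guaranteed Range}\label{sec:hard}

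Under the hypotheses of Corollary~\ref{cor:q}(a), every system is SLASF. We
finally show that giving up either hypothesis makes the SLASF property hard to
recognise. The first-step problem in our reduction is a form of the complex
structured singular value problem, whose NP-hardness is due to Toker and \"Ozbay
\cite{toker}. We give a separate reduction because we need real data, real
feedback and transversality.

\begin{Theorem}\label{thm:hard}
For systems with rational entries and $m_i=n-1$ for all $i$, where $n$ and $N$
are part of the input, deciding the SLASF property is NP-hard within each of the
following classes:
\begin{enumerate}[(a)]
\item transverse systems with $q_1=-N$;
\item systems with $q_1=0$, not required to be transverse.
\end{enumerate}
\end{Theorem}

\begin{proof}
We reduce from monotone one-in-three satisfiability, which is NP-complete
\cite{schaefer}. An instance is a set of three-element subsets of
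$\{2,\dots,n\}$, with $n\ge4$. It is satisfiable if some subset of
$\{2,\dots,n\}$ meets each triple exactly once. Let $R$ be the matrix with a row
$e_j'+e_k'+e_l'-e_1'$ for each triple $\{j,k,l\}$. Then $\|R\|\le n^{3/2}$, and
the instance is satisfiable if and only if $R\xi=0$ for some
$\xi\in\{\pm1\}^n$.

\emph{The system.} Let $\Pi$ be the cyclic shift, $(\Pi\xi)_i=\xi_{i+1}$ with
indices modulo $n$. Let $H$ be the Cauchy matrix with entries $1/(j+k)$, all of
whose minors are nonzero. Put
\[
\delta=n^{-22},\qquad M_0=\Pi(I+R'R),\qquad M=(1-\delta)M_0+\tau H,
\]
where $\tau\in(0,\delta/n)$ is a rational number for which all minors of $M$ are
nonzero. Such a $\tau$ can be found in polynomial time. Indeed, let $Q$ be a
common denominator of $(1-\delta)M_0$ and $H$ of polynomial bit length, and let
$L$ be the largest absolute value of an entry of their multiples by $Q$. Each
minor of $QM$ is a nonzero integer polynomial in $\tau$ with coefficients bounded
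by $\Gamma=n!\,(2L)^n$. Its nonzero roots have modulus at least $1/(1+\Gamma)$,
so $\tau=\delta/(n(2+\Gamma))$ will do.

Take $N=n$ and $A_i=M$, and let $B_i$ be the identity with column $i$ removed.
Then $\Cs_i=\spn\{e_i\}$, and $\D_i=\spn\{e_i,M'e_i\}$ has dimension 2. Hence each
subsystem is controllable and $q_1=-N$. Writing $M_{J,J^c}$ for the submatrix with
rows $J$ and columns $J^c$, we have
\[
\dim\sum_{i\in J}\D_i=|J|+\rank M_{J,J^c}=\min\{2|J|,n\}.
\]
Since $n\ge4$, any two of the $\D_i$ meet only in zero. So the system is
transverse. If $\W$ is a trap and $J=\{i:\W_i\ne0\}$, then
$\W\supset\sum_{i\in J}\D_i$ and $|J|\ge\dim\W\ge\min\{2|J|,n\}$. Thus no proper
subspace is a trap.

\emph{A satisfiable instance gives a SLASF system.} Let $\xi\in\{\pm1\}^n$ and
$R\xi=0$. Then $|(M\xi)_i|\le1-\delta+\tau n<1$. Hence $v_1=\xi/\|\xi\|$ satisfies
\eqref{eq:step} with $\lambda_i^1=(M\xi)_i/\xi_i\in(-1,1)$. By
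Lemma~\ref{lem:trap}, $p_\ell>0$ at all later iterations, so the triangularisation
can be completed.

\emph{A SLASF system gives a satisfiable instance.} The closed-loop matrices have
a common eigenvector $\xi\in\C^n$. Feedback does not alter row $i$ of $A_i$, so
\begin{equation}\label{eq:contract}
|(M\xi)_i|\le|\xi_i|\qquad\text{for all }i .
\end{equation}
Normalise so that $\max_i|\xi_i|=1$. Then
$|(M_0\xi)_i|\le(|\xi_i|+\delta)/(1-\delta)\le|\xi_i|+3\delta$. Squaring and
summing gives
\[
\|\xi\|^2+2\|R\xi\|^2\le\|M_0\xi\|^2\le\|\xi\|^2+8n\delta .
\]
Hence $\|R\xi\|\le2\sqrt{n\delta}$ and $\|R'R\xi\|\le2n^2\sqrt\delta$. Since
$(M_0\xi)_i=\xi_{i+1}+(R'R\xi)_{i+1}$, it follows that
$|\xi_{i+1}|\le|\xi_i|+3n^2\sqrt\delta$. Going round the cycle yields
$|\xi_i|\ge1-3n^3\sqrt\delta$ for all $i$. The unit complex numbers
$z_i=\xi_i/|\xi_i|$ therefore satisfy, for each triple,
\[
|z_j+z_k+z_l-z_1|\le12n^3\sqrt\delta+2\sqrt{n\delta}\le13n^{-8}\le n^{-6}.
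\]
For unit complex numbers we have the identity
\[
(z_j+z_k)(z_k+z_l)(z_l+z_j)=z_jz_kz_l\bigl(|z_j+z_k+z_l|^2-1\bigr),
\]
and here the right side has modulus at most $3n^{-6}$. After relabelling the
triple, $|z_j+z_k|\le3^{1/3}n^{-2}$, and consequently $|z_l-z_1|\le2n^{-2}$.

The $n$ lines $\R z_i$ in the complex plane leave an angular gap of at least
$\pi/n$. Its bisector is a line through the origin at distance at least
$\sin(\pi/(2n))\ge1/n$ from every $\pm z_i$. Let $\sigma_i=\pm1$ record the side
of this line on which $z_i$ lies. Two of the points $\pm z_i$ on opposite sides
are at least $2/n$ apart. In each relabelled triple we thus have
$\sigma_j=-\sigma_k$ and $\sigma_l=\sigma_1$. So $R\sigma=0$, which proves (a).

For (b), use the block-diagonal pairs $(M\oplus0_{n\times n},\,B_i\oplus I_n)$.
They have $2n$ states, $2n-1$ inputs and $s_i=2$, so $q_1=0$. If the instance is
satisfiable, the feedback matrices $K_i\oplus0$ show that this system is SLASF.
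Conversely, suppose that it is SLASF. In a common triangularising basis, take the
first vector whose upper block $\xi$ is nonzero. Coordinate $i$ of its image under
closed-loop matrix $i$ gives $(M\xi)_i=\lambda_i\xi_i$ with $|\lambda_i|<1$. Thus
\eqref{eq:contract} holds, and the preceding argument applies.
\end{proof}

\section{CONCLUSIONS}

We have determined, for controllable subsystems with fewer inputs than states,
exactly which controllability indices make transversality a guarantee of
Lie-algebraic feedback stabilisability. The condition $q_1\ge0$ of \cite{hb11} can
always be relaxed to $q_1>-N$. With $n-c$ inputs per subsystem and indices at
most 2, the required order falls from $2Nc$ to $(N+1)c$ or $(N+2)c-1$, according
to the parity of $N$. No other design method can move these limits, because beyond
them some transverse system defeats every causal controller. For indices at most 2
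we have also found the limit of all hypotheses on the $\Sb_i$. A numerical
description of that last limit for larger indices remains open, although
Theorem~\ref{thm:subspace} reduces it to a question about intersections of
subspaces.

\end{document}
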